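# Optimal Regret for Parametric Preference-centric Bandits: Theory and Wireless Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Reliability in wireless links depends on the tails of rate distributions. Preference-centric bandits capture this by scoring a policy through a distortion of the mixture of arms that it has played. For parametric arms, Tatlı and Tajer prove a regret bound that is at best $O((\log T/T)^{pq/(2+p)})$, where $p$ and $q$ are Hölder exponents. This paper characterizes the optimal regret for a given distortion and a given family, without assuming concavity. Under the same Hölder assumptions, we bound the regret by the value of a finite noiseless game. This bound recovers the earlier one without its gap condition. For regular families, it has the optimal exponent whenever that exponent is below $pq/2$. When the utility is smooth in the parameters, a one-step formula replaces the game. A single algorithm is then locally minimax optimal at every interior instance, up to constant factors in the regret and the horizon and an additive $O(T^{-1/2})$. This covers Gaussian and Rayleigh-fading arms, even with discontinuous distortions. In rate selection, every exponent in $[1/3,1/2)$ occurs.

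## 1 Introduction

A transmitter that does not know its channel must choose rates, beams and power levels while it learns their effects. Multi-armed bandits model this task, but their usual objective, the mean reward, says little about outages or long delays. The preference-centric framework of [14, 15] replaces the mean by a *preference metric* (PM), which is a distorted expectation of the mixture of the selected arms. The best policy may then have to mix several arms.

Tatlı and Tajer [16] apply this framework to wireless systems with arms parameterized by their means. Their Theorem 2 bounds the regret of the Param-UCB-M algorithm by $O(\varepsilon^q+(\log T/(\varepsilon T))^{pq/2})$, where $\varepsilon$ is a discretization level. The horizon must exceed a threshold that depends on the gap between the two best discretized mixtures. The best $\varepsilon$ gives $(\log T/T)^{pq/(2+p)}$, so the exponent is at most $1/3$. No lower bound is given.

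Sharper results are known for particular shapes of utility. Concave Lipschitz utilities admit regret $\widetilde O(T^{-1/2})$ [2], with faster rates under additional curvature [4]. Concave statistical utilities are also treated in [5], and criteria with a solitary optimal arm in [6]. For the mean-variance criterion, the worst-case rate is $T^{-1/3}$ [13, 17]. These results do not determine the rate for a general distortion and a specified channel model.

The difficulty is that a pull cannot be undone. Without concavity, samples spent on one good mixture can spoil every other good mixture, so the order of exploration matters. We give two characterizations. Theorem 2 works under the assumptions of [16] and reduces the problem to a deterministic game, with a subpolynomial loss. Theorem 3 shows that in smooth models the order of exploration costs only a constant factor, down to regret $T^{-1/2}$. It suffices that each instance has a near-optimal mixture whose own samples certify it. Proposition 1 shows that this fails without smoothness.

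Several ingredients have precedents. Our formula is in the spirit of the sampling constraints of Lai and Robbins [12], the modulus of Donoho and Liu [7], and the decision-estimation coefficient [9]. The last concerns losses that add over rounds, which a general PM does not. We also use scale-dependent confidence levels as in [3], a change of measure as in [11], and the log-barrier form of inverse-gap weighting [1, 8]. Undersampling is taken from [10, 15].

Section 2 sets up the model and the two complexity measures. Section 3 treats fading channels and rate selection. Section 4 gives the algorithms and the main guarantees, and Section 5 concludes. All proofs are in the appendix.

## 2 PM-centric Bandit Framework

**Stochastic bandit model.** There are $K\ge2$ arms and a known horizon $T$. Arm $i$ produces i.i.d. 1-sub-Gaussian samples with CDF $\mathbb F_i(\cdot;\theta_i)$ and mean $\theta_i$ in a compact interval $\Theta$. The families are known and may differ between arms. The vector $\theta\in\Theta^K$ is unknown. We write $\tau_t(i)$ for the number of pulls of arm $i$ up to time $t$.

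**Preference metric.** For a bounded Borel function $h:[0,1]\to\mathbb R$ with $h(0)=0$, let
$$U_h(\mathbb Q)\triangleq\int_{\mathbb R}\big(h(1-\mathbb Q(x))-h(1)\mathbb 1\{x<0\}\big)\,\mathrm dx,\qquad V(\alpha,\theta)\triangleq U_h\Big(\sum_{i}\alpha(i)\,\mathbb F_i(\cdot;\theta_i)\Big),$$
where $\alpha$ lies in the simplex $\Delta^{K-1}$.

**Oracle policy and regret.** The oracle attains $V^\star(\theta)\triangleq\max_\alpha V(\alpha,\theta)$. The gap of a mixture is $D(\alpha,\theta)\triangleq V^\star(\theta)-V(\alpha,\theta)$. The regret of a possibly randomized policy $\pi$, and the minimax regret on a set $\mathcal B$, are
$$\mathfrak R^\pi_\theta(T)\triangleq\mathbb E^\pi_\theta\big[D(\tau_T/T,\theta)\big],\qquad \mathfrak R^\star_T(\mathcal B)\triangleq\inf_\pi\sup_{\theta\in\mathcal B}\mathfrak R_\theta^\pi(T).$$

**Halving game.** The game starts from a box $\mathcal B=\prod_iI_i\subseteq\Theta^K$ of closed intervals. In each move the learner names an arm $i$, and nature replaces $I_i$ by its left, middle or right half. The learner eventually stops and chooses a mixture $\alpha$ such that
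$$n\,\alpha(i)\,|I_i|^2\ge1\quad\text{for every arm that has been named}.\tag{1}$$
It pays the maximum of $D(\alpha,\cdot)$ over the final box. Let $\Phi_n(\mathcal B)$ be the least payment that a deterministic strategy can guarantee. It is given by backward induction over $O(n^{K/2})$ positions.

**Certification modulus.** Let $e_i$ be the $i$-th unit vector, and define
$$\Psi_n(\theta)\triangleq\min_{\alpha\in\Delta^{K-1}}\ \max_{i,\,s:\ \theta+se_i\in\Theta^K}\ \big[V^\star(\theta+se_i)-V(\alpha,\theta)\big]\,e^{-n\alpha(i)s^2}.\tag{2}$$
Set $\Psi_n(\mathcal B)\triangleq\sup_{\theta\in\mathcal B}\Psi_n(\theta)$. The choice $s=0$ charges the gap of $\alpha$. The other choices charge the gain missed by misjudging one arm, discounted by how easily the samples of $\alpha$ would expose the error. Both $\Phi_n$ and $\Psi_n$ are non-increasing in $n$.

Throughout, $C$ and $c$ are positive constants that depend only on $K$, $\Theta$, $h$ and the families.

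## 3 Applications to Wireless Communication Metrics

### 3.1 Fading Channels: Smooth Models

Our sharpest results need regularity of $V$, which can hold even when $h$ is irregular. Below, $\partial_i$ and $\nabla$ act on $\theta$.

**Definition 1** *The model is* smooth *if, for some $L\ge1$, the values of $V$ lie in an interval of length $L$, each $V(\alpha,\cdot)$ is differentiable, and*

- *(S1) $|V(\alpha,\theta)-V(\beta,\theta)|\le L\|\alpha-\beta\|_1$,*
- *(S2) $|\partial_iV(\alpha,\theta)|\le L\alpha(i)$,*
- *(S3) $|V(\alpha,\lambda)-V(\alpha,\theta)-\nabla V(\alpha,\theta)\cdot(\lambda-\theta)|\le L\|\lambda-\theta\|_\infty^2$.*

**Lemma 1** *Let $S_i\triangleq1-\mathbb F_i$. The model is smooth in each of the following cases.*

1. *$h$ has a Lipschitz derivative, and each $S_i(x;\cdot)$ is $C^2$ with both derivatives bounded by $\psi(x)$ for some $\psi\in L^1\cap L^2$.*
2. *$h$ vanishes near $0$ and $1$. The arms share a family $S$ that is supported on an open interval $\mathcal X$, has a positive density there, and is $C^3$ on $\mathcal X\times\Theta$.*
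3. *The arms are Gaussian with unit variance, and $|h(u)|+|h(1)-h(1-u)|=O(u^\xi)$ as $u\to0$, for some $\xi>0$.*

Under Rayleigh fading with average SNR $\rho$, the capacity has tail $\exp(-(e^x-1)/\rho)$. On a compact SNR range, and in suitable units, this family meets the conditions in Cases 1 and 2. Since $V$ is linear in $h$, the model is smooth whenever $h$ has a Lipschitz derivative near the two endpoints. This includes the distortion $\min\{u/(1-\gamma),1\}$ of [16]. It also includes the outage capacity itself, for which $h(u)=\mathbb 1\{u\ge1-\gamma\}$.

### 3.2 Rate Selection: A Continuum of Exponents

Consider the transmission rates $1$ and $2$. Arm $i$ delivers rate $i$ with probability $\theta_i/i$ and is in outage otherwise. Let $\Theta=[\frac12,\frac34]$.

**Theorem 1 (Rate selection)** *For $b\ge1$, let $h(u)=u-u^b(1-8u)_+^2$. This distortion is non-decreasing and Lipschitz, and*
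$$\mathfrak R_T^\star\big([0.6,0.7]^2\big)\asymp T^{-b/(2b+1)}.$$

All these models have $p=q=1$, so the bound of [16] is at best $(\log T/T)^{1/3}$ for each of them. The Hölder exponents therefore do not determine the optimal rate.

## 4 Param-Game-M and Param-Cert-M Algorithms

### 4.1 Algorithm Details

**Undersampling.** Both algorithms end by tracking a target mixture $a$: each remaining round pulls an arm that maximizes $Ta(i)-\tau_t(i)$. This maximum is positive for $t<T$, so an arm pulled in this way ends below $Ta(i)+1$. Hence, if $E\ge1$ and every count is at most $Ta(i)+E$ when tracking begins, then
$$\|\tau_T/T-a\|_1\le2KE/T.\tag{3}$$

**Param-Game-M.** Follow an optimal strategy for the halving game with $n=T/(128\log T)$. When it names an arm whose interval $I_i$ has length $2w$, bring that arm's sample count to $\lceil64w^{-2}\log T\rceil$ and compute its sample mean $\hat\theta_i$. As nature's reply, take a half that contains $I_i\cap[\hat\theta_i-w/4,\hat\theta_i+w/4]$. One of the three halves always does. When the strategy stops, track its mixture.

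**Param-Cert-M.** This algorithm is for smooth models. Set
$$M\triangleq16K,\qquad A\triangleq64\log(4K),\qquad n\triangleq\frac{T}{2AM^2},\qquad\delta_T\triangleq2T^{-1/4}\sqrt{\log T}.\tag{4}$$
The algorithm keeps a box $B=\prod_i[c_i-w_i,c_i+w_i]$ and a tolerance $r$. A mixture $\beta$ is a *candidate* for $B$ if $D(\beta,u)\le r$ for some $u\in B$. The *sensitivity* and the *uncertainty* of arm $i$ are
$$\sigma_i(B)\triangleq\max_{\beta\text{ candidate},\ \lambda\in B}|\partial_iV(\beta,\lambda)|,\qquad \nu_i(B)\triangleq\max\{\sigma_i(B)w_i,\ LM^2w_i^2\}.$$
Definition 1 makes $V$ and $\nabla V$ continuous, so these maxima exist. Ties are broken lexicographically.

**Algorithm 1** Param-Cert-M

1. Pull each arm $\lceil\sqrt T\rceil$ times. Let $c_i$ be its sample mean and $w_i=\delta_T$. These samples are not used again. If $B\not\subseteq\Theta^K$, play arbitrarily from now on.
2. Set $r=\Psi_n(B)+L/\sqrt n$ and $\epsilon_\ell=2^\ell r$. Let $\ell_0\ge0$ be the least integer with $\max_i\nu_i(B)\le\epsilon_{\ell_0}$.
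3. For stages $\ell=\ell_0,\dots,1$, call the current box $B_\ell$. For each arm with $\nu_i(B_\ell)>\epsilon_\ell/2$:
   - let $\hat\theta_i$ be the mean of its first $\lceil A\ell/w_i^2\rceil$ samples after Step 1, pulling it as needed;
   - move $c_i$ to the point of $[c_i-w_i/2,c_i+w_i/2]$ nearest to $\hat\theta_i$, and then halve $w_i$.
4. Call the final box $B_0$ and its center $\mathbf c$. Track a mixture $a$ that attains $\Psi_n(\mathbf c)$.

### 4.2 Performance Guarantees

The first assumption collects Assumptions 1–3 of [16]. The second is needed only for the lower bounds. It holds for the Gaussian, Rayleigh and rate-selection families above.

**Assumption 1 (Hölder model)** *On the mixtures of the arm families, $U_h$ is bounded and $q$-Hölder in the 1-Wasserstein distance. Each map $t\mapsto\mathbb F_i(\cdot;t)$ is $p$-Hölder in that distance. Here $p,q\in(0,1]$.*

**Assumption 2 (Regular families)** *For some $\kappa\ge1$, $\mathrm{KL}(\mathbb F_i(\cdot;t)\,\|\,\mathbb F_i(\cdot;t'))\le\kappa(t-t')^2$ for all $i,t,t'$.*

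**Theorem 2 (Hölder models)** *Let Assumption 1 hold, let $T\ge2K$, and let $\mathcal B\subseteq\Theta^K$ be a box. For every $\theta\in\mathcal B$, Param-Game-M satisfies*
$$\mathfrak R_\theta(T)\le\Phi_{T/(128\log T)}(\mathcal B)+CT^{-q}.\tag{5}$$
*Moreover, $\Phi_n(\mathcal B)\le Cn^{-pq/(2+p)}$. If Assumption 2 also holds, then with $\Lambda=\exp(C\sqrt{\log T})$,*
$$\mathfrak R_T^\star(\mathcal B)\ge\Lambda^{-1}\big(\Phi_{\Lambda T}(\mathcal B)-CT^{-pq/2}\big).\tag{6}$$

Thus (5) recovers the best rate of [16] with no gap condition. If $\Phi_n(\mathcal B)=n^{-\zeta+o(1)}$ with $\zeta<pq/2$, then (5) and (6) give $\mathfrak R^\star_T(\mathcal B)=T^{-\zeta+o(1)}$.

In smooth models, the factors $\Lambda$ and $\log T$ disappear and the guarantee is local. Let $\mathcal N(\theta,x)\triangleq\{\lambda\in\Theta^K:\|\lambda-\theta\|_\infty\le x\}$.

**Theorem 3 (Smooth models)** *Let the model be smooth and $T\ge2$.*

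1. *For every $\theta$ at distance at least $16K\delta_T$ from the boundary of $\Theta^K$, and $n$ as in (4), Param-Cert-M satisfies*
$$\mathfrak R_\theta(T)\le14K\Big(\Psi_n\big(\mathcal N(\theta,2\delta_T)\big)+\frac L{\sqrt n}\Big).\tag{7}$$
2. *Under Assumption 2, every policy $\pi$ and every $\theta\in\Theta^K$ satisfy*
$$\sup_{\lambda\in\mathcal N(\theta,\delta_T)}\mathfrak R^\pi_\lambda(T)\ge\frac{\Psi_{4K\kappa T}(\theta)}{7K}-\frac L{\sqrt T}.\tag{8}$$

To compare the two bounds, let $T'=\lfloor n/(4K\kappa)\rfloor$, which is of order $T$, and suppose $T'\ge2$. Applying (8) at every point of $\mathcal N(\theta,2\delta_T)$ shows that Param-Cert-M satisfies
$$\mathfrak R_\theta(T)\le C\Big(\mathfrak R^\star_{T'}\big(\mathcal N(\theta,2\delta_T+\delta_{T'})\big)+T^{-1/2}\Big).$$
One algorithm therefore competes with every policy that is told the instance to within $\widetilde O(T^{-1/4})$. Evaluating (2) gives explicit rates, which involve neither $p$ nor $q$.

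**Corollary 1** *Let the model be smooth, and let $\Theta_0$ be a nondegenerate compact interval in the interior of $\Theta$.*

1. *Param-Cert-M has regret $O(T^{-1/3})$ uniformly on $\Theta_0^K$.*
2. *This improves to $O(T^{-1/2})$ if $h$ is concave, or if $h$ is non-decreasing and the arms share a stochastically increasing family.*
3. *If the arms share a family satisfying Assumption 2, and $t\mapsto U_h(\mathbb F(\cdot;t))$ is not constant on $\Theta_0$, then $\mathfrak R^\star_T(\Theta_0^K)=\Omega(T^{-1/2})$.*

By Item 3, a term of order $T^{-1/2}$ is in general unavoidable. The next result shows that (2) cannot replace the game in all Hölder models.

**Proposition 1** *There is a two-armed model satisfying Assumptions 1 and 2 with $p=q=1$ for which $\Psi_n\equiv0$, yet $\mathfrak R^\star_T(\Theta^2)=\Omega(T^{-1/3})$.*

## 5 Conclusion

We have characterized the optimal regret of parametric PM-centric bandits, through a noiseless game for Hölder models and a one-step formula for smooth ones. Some limits remain. Models that combine atoms with a kinked distortion, such as the finite-state outage model of [16], are in general covered only by Theorem 2. Rates faster than the additive terms in (6) and (8) are not resolved. We have not optimized the dependence on $K$, and we do not claim that the algorithms are efficient for large $K$.

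## References

[1] N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. In *Proc. ICML*, 1999.

[2] S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. In *Proc. ACM EC*, 2014.

[3] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *Proc. COLT*, 2009.

[4] Q. Berthet and V. Perchet. Fast rates for bandit optimization with upper-confidence Frank-Wolfe. In *Proc. NeurIPS*, 2017.

[5] M. Carrasco and A. Cholaquidis. Concave statistical utility maximization bandits via influence-function gradients. *arXiv:2604.22140*, 2026.

[6] A. Cassel, S. Mannor, and A. Zeevi. A general approach to multi-armed bandits under risk criteria. In *Proc. COLT*, 2018.

[7] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19(2), 1991.

[8] D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *Proc. ICML*, 2020.

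[9] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. *arXiv:2112.13487*, 2021.

[10] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. In *Proc. COLT*, 2016.

[11] A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2), 2019.

[12] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1), 1985.

[13] A. Sani, A. Lazaric, and R. Munos. Risk-aversion in multi-armed bandits. In *Proc. NeurIPS*, 2012.

[14] M. Tatlı, A. Mukherjee, Prashanth L.A., K. Shanmugam, and A. Tajer. Risk-sensitive bandits: Arm mixture optimality and regret-efficient algorithms. In *Proc. AISTATS*, 2025.

[15] M. Tatlı, A. Mukherjee, Prashanth L.A., K. Shanmugam, and A. Tajer. Preference-centric bandits: Optimality of mixtures and regret-efficient algorithms. *arXiv:2504.20877*, 2025.

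[16] M. Tatlı and A. Tajer. Preference-centric bandits in wireless communications: Theory and applications. In *NeurIPS Workshop AI4NextG*, 2025.

[17] S. Vakili and Q. Zhao. Risk-averse multi-armed bandit problems under mean-variance measure. *IEEE Journal of Selected Topics in Signal Processing*, 10(6), 2016.

## Appendix

Appendices A and B prove Lemma 1 and Theorem 1; the latter uses Theorem 3. Appendices C and D prove Theorems 2 and 3. Appendices E and F prove Corollary 1 and Proposition 1.

We regard each arm's samples as a sequence drawn in advance and revealed one pull at a time. A mean of $m$ samples deviates by more than $x$ with probability at most $2e^{-mx^2/2}$. We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

## A Proof of Lemma 1

Boundedness of the range follows from (S1), (S2) and compactness, so we check (S1)–(S3).

**Case 1.** Let $\bar S=\sum_i\alpha(i)S_i(\cdot;\theta_i)$. The integrals $\int|S_i-\mathbb 1\{x<0\}|\,\mathrm dx$ are first absolute moments and are uniformly bounded. Since $h$ is Lipschitz, (S1) follows. Dominated convergence gives $\partial_iV=\alpha(i)\int h'(\bar S)\,\partial_\theta S_i\,\mathrm dx$, which proves (S2). Taylor's theorem inside the integral bounds the remainder in (S3) by $\|\lambda-\theta\|_\infty^2\int(\mathrm{Lip}(h')\psi^2+\|h'\|_\infty\psi)\,\mathrm dx$.

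**Cases 2 and 3.** In Case 3, set $\mathcal X=\mathbb R$ and subtract $h(1)u$ from $h$; this linear part is covered by Case 1. In both cases we then have $h(1)=0$ and $V=\int h(\bar S)\,\mathrm dx$.

Let $\omega(x)\ge1$ bound all ratios $|\partial_x^j\partial_\theta^kS(x;\theta)|/|\partial_xS(x;\theta')|$ with $1\le j+k\le3$ and $\theta,\theta'\in\Theta$. We can choose $\omega$ so that, uniformly over mixtures,
$$\int|h(\bar S(x))|\,\omega(x)^4\,\mathrm dx\le C.\tag{9}$$
In Case 2, the integrand vanishes outside a fixed compact subset of $\mathcal X$, on which $\omega$ is bounded. In Case 3, $\omega(x)\le Ce^{C|x|}$ and $|h(\bar S(x))|\le Ce^{-cx^2}$.

Move either $\theta$ or $\alpha$ along a segment with parameter $t$. Put $f=-\partial_x\bar S$ and $v=\partial_t\bar S/f$. Define $Q(t,u)$ by $\bar S(t,Q)=u$, and let $G=-\partial_uQ$. A change of variables gives $V=\int_0^1h(u)G(t,u)\,\mathrm du$. Since $\partial_tQ=v(t,Q)$,
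$$\partial_tG=v_xG,\qquad\partial_t^2G=(v_x^2+v_{xt}+vv_{xx})\,G .$$
If $\theta$ moves in direction $d$, the quotient rule gives
$$|v_x|\le2\omega^2\sum_i\alpha(i)|d_i|,\qquad|v_x^2+v_{xt}+vv_{xx}|\le16\,\omega^4\|d\|_\infty^2 .$$
Integrate Taylor's formula for $G$ against $h$, and change variables back to $x$. By (9) and Fubini's theorem, the linear term $\int h(\bar S)v_x\,\mathrm dx$ satisfies (S2) and the remainder satisfies (S3).

If $\alpha$ moves in direction $d$, then $\sum_id_i=0$ and $\partial_t\bar S=\sum_id_i(S(x;\theta_i)-S(x;\theta_1))$. Hence $|v_x|\le(1+|\Theta|)\omega^2\|d\|_1$, and (9) gives (S1). ∎

## B Proof of Theorem 1

Let $g(u)=u^b(1-8u)_+^2$. On $[0,\frac18]$ we have $g'\le b8^{1-b}\le1$, so $h$ is non-decreasing. Write $x=\alpha(2)$. The probability of a nonzero rate is at least $\frac14$, where $g$ vanishes. Therefore
$$V(\alpha,\theta)=(1-x)\theta_1+x\theta_2-g(x\theta_2/2),\qquad V^\star(\theta)=\max\{\theta_1,\theta_2\}.$$
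The function $g$ is $C^1$ and piecewise $C^2$, and $u^2g''(u)$ is bounded. So the model is smooth. Let $\rho=n^{-b/(2b+1)}$ and $x_0=1/(n\rho^2)$, so that $x_0^b=\rho$. Take $n$ large.

**Upper bound.** Let $d=\max\{|\theta_1-\theta_2|,\rho\}$, and give weight $y=1/(n\rho d)\le x_0$ to the arm with the smaller mean. The gap is at most $yd+y^b\le2\rho$.

Lowering an arm does not raise $V^\star$. Raising the smaller arm by $s\le d$ raises $V^\star$ by at most $\rho$. For $s>d$, the discounted increase is at most $se^{-nys^2}\le se^{-s/\rho}\le\rho$. For the other arm it is at most $se^{-ns^2/2}\le n^{-1/2}\le\rho$. Hence $\Psi_n\le3\rho$ everywhere.

**Lower bound.** Let $\theta=(0.65+\rho,0.65)$.

- If $x\le x_0$, the choice $i=2$, $s=2\rho$ in (2) gives at least $e^{-4}\rho$.
- If $x_0<x\le\frac16$, then $x\theta_2/2\in[x_0/4,\frac1{16}]$, so the gap is at least $4^{-b-1}\rho$.
- If $x>\frac16$, the gap is at least $\rho/6$.

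Thus $\Psi_n(\theta)\ge c\rho$. Since $b/(2b+1)<\frac12$, Theorem 3 gives the claim. ∎

## C Proof of Theorem 2

By Assumption 1, convexity of the Wasserstein distance and the bounded first moments,
$$|V(\alpha,\theta)-V(\beta,\lambda)|\le C\|\alpha-\beta\|_1^q+C\Big(\sum_i\alpha(i)|\theta_i-\lambda_i|^p\Big)^q.\tag{10}$$

**Upper bound.** With probability at least $1-2K/T$, for all $i$ and $m\le T$, the mean of the first $m$ samples of arm $i$ is within $2\sqrt{\log T/m}$ of $\theta_i$. On this event every estimate used has error at most $w/4$. Hence $\theta$ stays in the box, and the final mixture has $D(\alpha,\theta)\le\Phi_n(\mathcal B)$.

By (1), the game uses at most $64n\alpha(i)\log T+1=T\alpha(i)/2+1$ samples of arm $i$. These fit in the horizon because $T\ge2K$. Now (3) with $E=1$, together with (10), gives (5).

To bound $\Phi_n$, halve each interval until its length is at most $w=n^{-1/(2+p)}$. Condition (1) then holds if every $\alpha(i)\ge4w^p$. Take an optimal mixture for any point of the final box, and mix in the uniform distribution with weight $4Kw^p$. By (10), the payment is at most $Cw^{pq}$. If $4Kw^p>1$, this bound is trivial.

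**Lower bound.** Let a policy have regret at most $R$ on $\mathcal B$. We turn it into a deterministic strategy for the game. Set
$$J=\lceil\sqrt{\log T}\rceil,\qquad\rho=\lceil e^{\sqrt{\log T}}\rceil,\qquad N=KJ+1,\qquad\eta=\tfrac14(K+1)^{-N}.$$
The strategy keeps integer caps $m_i$, initially zero, and an event $H$, initially the whole sample space. It maintains
$$K\kappa\,m_i|I_i|^2\le\eta^2\quad\text{for all }i.\tag{11}$$
Call an event *capped* if it is determined by the policy's internal randomness and the first $m_i$ samples of each arm $i$. By (11) and Pinsker's inequality, the probability of a capped event varies by at most $\eta$ over the current box. Let $\theta^\circ$ maximize $V^\star$ over the current box.

For $i\in[K]$, let $E_i$ be the event that the policy exceeds the caps and that its first pull beyond them is of arm $i$. Let $E_0$ be the event that it never exceeds them. These $K+1$ events are capped and partition the sample space.

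In each round, choose $i$ to maximize $\mathbb P_{\theta^\circ}(H\cap E_i)$, and replace $H$ by $H\cap E_i$. If $i=0$, stop. Otherwise replace $m_i$ by $\rho(m_i+1)$, name arm $i$ until (11) holds again, and update $\theta^\circ$.

Let $P_j$ be the value of $\mathbb P_{\theta^\circ}(H)$ after $j$ rounds. The new $H$ is capped under the old caps, and the new $\theta^\circ$ lies in the old box. Whatever nature replies, we therefore have $P_{j+1}\ge P_j/(K+1)-\eta$. It follows that
$$P_j\ge(K+1)^{-j}-2\eta\ge2\eta\qquad(j\le N).$$
In particular, an empty event is never chosen. Once arm $i$ has been chosen $J$ times, $m_i\ge\rho^J\ge T$ and $E_i$ is empty. So the strategy stops within $N$ rounds.

On the final event $H$, we have $m_i/\rho\le\tau_T(i)\le m_i$ for all $i$. Since $\mathbb P_{\theta^\circ}(H)\ge2\eta$, some value $\alpha$ of $\tau_T/T$ on $H$ has $D(\alpha,\theta^\circ)\le R/(2\eta)$. The strategy chooses this $\alpha$.

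If arm $i$ has been named, then (11) failed before its last halving, so $4K\kappa m_i|I_i|^2>\eta^2$. Thus (1) holds with $n=\Lambda_0T$, where $\Lambda_0=4K\kappa\rho/\eta^2\le\exp(C\sqrt{\log T})$.

Finally, (11) gives $T\alpha(i)|I_i|^2\le1$. By (10), $V(\alpha,\cdot)$ varies by at most $CT^{-pq/2}$ on the final box. Since $\theta^\circ$ maximizes $V^\star$ there, the payment is at most $R/(2\eta)+CT^{-pq/2}$. As $1/(2\eta)\le\Lambda_0$, this proves (6). ∎

## D Regret Analysis: Proof of Theorem 3

### D.1 Upper Bound

Write $\delta=\delta_T$. The regret is at most $L$, so we may assume $\sqrt n\ge4K$.

Call $\theta$ *central* in a box if $|\theta_i-c_i|\le w_i/2$ for all $i$. After Step 1, $\theta$ is central with probability at least $1-2Ke^{-\sqrt T\delta^2/8}=1-2K/\sqrt T$. Condition on such an outcome of Step 1. The initial box then lies in $\mathcal N(\theta,3\delta/2)$, and $r$ is a fixed number with
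$$L/\sqrt n\le r\le\Psi_n(\mathcal N(\theta,2\delta))+L/\sqrt n .\tag{12}$$
We analyze Step 3 without a time limit and show below that it ends by time $T$.

The boxes are nested, and $\sigma_i$ cannot increase when a box shrinks. Halving $w_i$ therefore at least halves $\nu_i$. By induction,
$$\nu_i(B_\ell)\le\epsilon_\ell\qquad\text{for all } i \text{ and } 0\le\ell\le\ell_0.\tag{13}$$
For a candidate $\beta$ of $B_\ell$ and points $u,\lambda\in B_\ell$, this gives
$$|V(\beta,u)-V(\beta,\lambda)|\le\sum_i\sigma_i(B_\ell)|u_i-\lambda_i|\le2K\epsilon_\ell.\tag{14}$$
The same bounds hold for $V^\star$, because optimal mixtures are candidates. Passing through a point at which $\beta$ has gap at most $r$, we obtain
$$V(\beta,\lambda)\ge V^\star(u)-r-4K\epsilon_\ell.\tag{15}$$

The key step is that an arm that matters to one candidate must be certified at every point of the box.

**Lemma 2** *If $\sigma_i(B_\ell)w_i>\epsilon_\ell/2$, then for every $u\in B_\ell$ there is an $s$ with $|s|\le Mw_i$ and $V^\star(u+se_i)\ge V^\star(u)+\epsilon_\ell$.*

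*Proof:* Let $(\beta,\lambda)$ attain $\sigma_i(B_\ell)$. Take $s=\pm(M-2)w_i$, with the sign of $\partial_iV(\beta,\lambda)$. The point $u+se_i$ is within $M\delta$ of $\theta$, so it lies in $\Theta^K$. It is also within $M\max_jw_j$ of $\lambda$. By (13), the remainder in (S3) is at most $\epsilon_\ell$, and $|\nabla V(\beta,\lambda)\cdot(u-\lambda)|\le2K\epsilon_\ell$. Hence
$$V^\star(u+se_i)\ge V(\beta,u+se_i)\ge V(\beta,\lambda)-2K\epsilon_\ell+(8K-1)\epsilon_\ell-\epsilon_\ell .$$
By (15), this is at least $V^\star(u)+(2K-2)\epsilon_\ell-r\ge V^\star(u)+\epsilon_\ell$. ∎

**Lemma 3** *On every sample path, Steps 1–3 pull arm $i$ at most $\frac34Ta(i)+T/\sqrt n$ times.*

*Proof:* Suppose arm $i$ is halved at stage $\ell$. There are two possible reasons.

First, suppose $\sigma_i(B_\ell)w_i>\epsilon_\ell/2$. Apply Lemma 2 at the final center $\mathbf c\in B_\ell$. Since $a$ attains $\Psi_n(\mathbf c)\le r$,
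$$2^\ell r\le V^\star(\mathbf c+se_i)-V(a,\mathbf c)\le r\,e^{na(i)M^2w_i^2}.$$
Hence $A\ell/w_i^2\le Ta(i)/(2\log2)\le\frac34Ta(i)$.

Otherwise $LM^2w_i^2>\epsilon_\ell/2$. Using $\ell2^{-\ell}\le\frac12$ and (12), we get $A\ell/w_i^2\le ALM^2/r\le T/(2\sqrt n)$.

Stages reuse samples, so Step 3 needs only the largest of these counts. Step 1 and rounding add at most $\sqrt T+2\le T/(2\sqrt n)$. ∎

Since $K/\sqrt n\le\frac14$, Step 3 ends by time $T$. By (3) and (S1),
$$D(\tau_T/T,\theta)\le D(a,\theta)+2KL/\sqrt n.\tag{16}$$

Say that stage $\ell$ *fails* if $\theta$ is central in $B_\ell$ but not in $B_{\ell-1}$. The widths depend on the data, and a union bound over all of them would introduce a factor $\log T$. The next lemma avoids this.

**Lemma 4** *Stage $\ell$ fails with probability at most $8K^2(16K^2)^{-\ell}$.*

*Proof:* Consider all sample paths on which $\theta$ is central in $B_\ell$ and arm $i$ is halved at stage $\ell$. Let $W_i$ be the set of values that $w_i$ takes at the start of that stage on these paths. Given Step 1, this is a deterministic subset of $\{\delta2^{-j}:j\ge0\}$.

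By (13), at most one $w\in W_i$ satisfies $LM^2w^2>\epsilon_\ell/2$. For any other $w\in W_i$, Lemma 2 at $u=\theta$ gives an $s$ with $|s|\le Mw$ and $V^\star(\theta+se_i)\ge V^\star(\theta)+\epsilon_\ell$.

Suppose some $w'\in W_i$ had $w'\ge2Mw$, and let $B'$ be a box realizing it. Since $\theta$ is central in $B'$, the point $\theta+se_i$ lies in $B'$. Then (13) and (14) give
$$V^\star(\theta+se_i)-V^\star(\theta)\le\sigma_i(B')w'/2\le\epsilon_\ell/2,$$
a contradiction. Therefore $|W_i|\le2+\log_2(2M)\le4K$.

Projection onto an interval containing $\theta_i$ does not increase the error. So a failure requires $|\hat\theta_i-\theta_i|>w/4$ for some $i$ and $w\in W_i$, where $\hat\theta_i$ uses $\lceil A\ell/w^2\rceil$ samples. Each of these at most $4K^2$ events has probability at most $2e^{-A\ell/32}=2(16K^2)^{-\ell}$. ∎

Since $D(a,\mathbf c)\le r$, the mixture $a$ is a candidate for every $B_\ell$. By (15), $\theta\in B_\ell$ implies $D(a,\theta)\le5K2^\ell r$. If no stage fails, then $\theta\in B_0$. If stage $\ell$ fails, then $\theta\in B_\ell$. Lemma 4 now gives
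$$\mathbb E[D(a,\theta)]\le5Kr\Big(1+\sum_{\ell\ge1}8K^2(8K^2)^{-\ell}\Big)\le11Kr.$$
Combine this with (12) and (16), and add $2KL/\sqrt T\le KL/\sqrt n$ for the excluded outcomes of Step 1. This proves (7). ∎

### D.2 Lower Bound

Since $\Psi_n\le L$, the claim is trivial for $T<4K^2$. Let $T\ge4K^2$, and let $R$ be the left side of (8).

Let $m_i$ be the least integer with $\mathbb P_\theta(\tau_T(i)\le m_i)\ge1/(2K)$. With probability above $\frac12$, $\tau_T(i)\ge m_i$ for all $i$. Hence some mixture $\alpha$ has $T\alpha(i)\ge m_i$ for all $i$ and $D(\alpha,\theta)\le2R$. Define $\beta(i)=(1-K/\sqrt T)\alpha(i)+1/\sqrt T$. Then
$$\beta(i)\ge\max\Big\{\frac{m_i}{2T},\frac1{\sqrt T}\Big\},\qquad D(\beta,\theta)\le2R+\frac{2KL}{\sqrt T}.\tag{17}$$
We bound each term of (2) for the mixture $\beta$ and $n=4K\kappa T$. If $|s|>\delta_T$, the term is at most $Le^{-\sqrt T\delta_T^2}\le L/\sqrt T$.

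Now let $|s|\le\delta_T$ and $\lambda=\theta+se_i$. The event $E=\{\tau_T(i)\le m_i\}$ depends on arm $i$ only through its first $m_i$ samples. Put $x=\mathbb P_\theta(E)$ and $y=\mathbb P_\lambda(E)$. Data processing and the inequality $(1-x)\log(1-x)\ge-x$ give
$$x\log(x/y)-x\le\kappa m_is^2.$$
Since $x\ge1/(2K)$, it follows that $y\ge(2eK)^{-1}e^{-2K\kappa m_is^2}$.

On $E$, (S2) gives $D(\tau_T/T,\lambda)\ge V^\star(\lambda)-V^\star(\theta)-Lm_i|s|/T$. The regret at $\lambda$ is at most $R$, so
$$\big[V^\star(\lambda)-V^\star(\theta)\big]_+\,e^{-2K\kappa m_is^2}\le2eKR+\frac{Lm_i|s|}Te^{-m_is^2}\le2eKR+\frac L{\sqrt T}.$$
Adding the gap in (17) yields $\Psi_{4K\kappa T}(\theta)\le7KR+3KL/\sqrt T$, which implies (8). ∎

## E Proof of Corollary 1

For Items 1 and 2 it suffices, by (7), to bound $\Psi_n$.

**Item 1.** For $n\ge K$, mix the uniform distribution into an optimal mixture with weight $\eta=(K/n)^{1/3}$. By (S1) and (S2),
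$$\Psi_n\le2L\eta+\sup_sL|s|e^{-n\eta s^2/K}\le3L(K/n)^{1/3}.$$

**Item 2.** If $h$ is concave, so is $V(\cdot,\theta)$. Let $\alpha$ maximize $V(\alpha,\theta)+\eta\sum_j\log\alpha(j)$, with $\eta=L/\sqrt{Kn}$. Optimality along the segment toward any $\beta$ gives $V(\beta,\theta)-V(\alpha,\theta)\le\eta\sum_j(1-\beta(j)/\alpha(j))$. By (S2),
$$V(\beta,\theta+se_i)-V(\alpha,\theta)\le K\eta+\beta(i)\big(L|s|-\eta/\alpha(i)\big).$$
The last term is positive only if $\alpha(i)|s|>\eta/L$. Its discounted value is then at most $L|s|e^{-n\eta|s|/L}\le L^2/(n\eta)$. Hence $\Psi_n\le2L\sqrt{K/n}$.

In the monotone case, let $f(t)=U_h(\mathbb F(\cdot;t))$ and $\bar\theta=\max_j\theta_j$. Then $V^\star(\theta)=f(\bar\theta)$, and $f$ is non-decreasing and $L$-Lipschitz. Comparing $\theta$ with $(\bar\theta,\dots,\bar\theta)$ through (S2) gives $V(\alpha,\theta)\ge f(\bar\theta)-L(\bar\theta-\alpha\cdot\theta)$. So for $s\ge0$, the bracket in (2) is at most $L$ times its value for $h(u)=u$. Terms with $s<0$ are dominated by $s=0$. The concave bound, applied to $h(u)=u$, finishes the proof.

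**Item 3.** Define $f$ as above, and pick $t$ in the interior of $\Theta_0$ with $f'(t)\ne0$. For large $T$, let $d=(8\kappa T)^{-1/2}$ and $\theta^\pm=(t,\dots,t)\pm d(e_1-e_2)$. By (S3), every $\alpha$ satisfies
$$V(\alpha,\theta^+)+V(\alpha,\theta^-)\le2f(t)+2Ld^2,\qquad V^\star(\theta^\pm)\ge f(t)+|f'(t)|d-Ld^2.$$
The two gaps therefore sum to at least $2|f'(t)|d-4Ld^2$. The two laws of the history have KL divergence at most $4\kappa Td^2=\frac12$, so their total variation distance is at most $\frac12$. Hence the two regrets sum to at least $|f'(t)|d-2Ld^2$. ∎

## F Proof of Proposition 1

Write $\theta_i=1+z_i$ with $|z_i|\le0.01$. Both arms take values in $\{0,1,2\}$. Arm 1 has $\mathbb P(X\ge1)=0.8$ and $\mathbb P(X=2)=0.2+z_1$. Arm 2 has $\mathbb P(X\ge1)=0.6$ and $\mathbb P(X=2)=0.4+z_2$.

Let $Y=\{0,\frac12,1\}$ and $Z=[0.19,0.2]\cup[0.3,0.4]$. Choose a piecewise linear continuous $h:[0,1]\to[0,1]$ with $h(0)=0$ and
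$$h(0.8-0.2x)=1-\mathrm{dist}(x,Y)\ \text{ for }x\in[0,1],\qquad h(y)=1-\mathrm{dist}(y,Z)\ \text{ for }y\in[0.19,0.41].$$
Both assumptions hold with $p=q=1$. With $x=\alpha(2)$,
$$V=2-\mathrm{dist}(x,Y)-\mathrm{dist}\big(0.2+0.2x+(1-x)z_1+xz_2,\ Z\big).$$
The value $2$ is attained at $x=0$ if $z_1\le0$, at $x=1$ if $z_2\le0$, and at $x=\frac12$ otherwise. Thus $V^\star\equiv2$ and $\Psi_n\equiv0$.

For large $T$, let $d=(256\kappa T)^{-1/3}$ and $m=\lfloor2dT\rfloor$. The last term of $V$ is $\frac12$-Lipschitz in $x$. Comparing $x$ with the nearest point of $Y$ gives $D\ge\min\{x/2,d\}$ at $z=(-3d,d)$, and $D\ge\min\{(1-x)/2,d\}$ at $z=(d,-3d)$.

Let a policy have regret at most $R$ on both instances. Then $\{\tau_T(2)\le m\}$ has probability at least $1-R/d$ under the first, and so does $\{\tau_T(1)\le m\}$ under the second. The instance $z=(-3d,-3d)$ differs from each of them only in the arm that the event restricts. By Pinsker's inequality, passing to it changes each probability by at most $\sqrt{8\kappa md^2}\le\frac14$.

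The two events are disjoint because $2m<T$. Hence $2(\frac34-R/d)\le1$, which gives $R\ge d/4$. ∎
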